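\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\diag}{diag}

\title{Logarithmic Iteration Bounds for the Random Active Set Method
on Strictly Convex Quadratic Problems with Simple Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random active set method of Gu and Gao solves a strictly convex quadratic
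problem with simple bounds by exchanging a random subset of the infeasible
indexes. It is known to stop with probability one, but the proof gives no useful
rate. We give a probability setting, independent of the dimension $n$, under
which the unchanged method stops after $O(\log n)$ expected iterations from every
initial set. This holds with high probability for Hessians with uniformly random
eigenvectors and any fixed condition number, and for randomly perturbed linear
terms. The order $\log n$ is sharp. The result follows from a theorem on
deterministic data. For Hessians with bounded condition number and bounded
off-diagonal Frobenius norm, that theorem also gives $O(n)$ expected iterations
for every linear term. An example shows that without the probability setting the
method can take exponential time on the same class.
\end{abstract}

\section{Introduction}\label{sec:1}
We study the problem
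\begin{equation}\label{qp}
\min_{x\in\R^n}\ f(x)=\tfrac12x^TQx+g^Tx\qquad\text{s.t.}\quad x\ge0,
\end{equation}
where $Q$ is symmetric positive definite and $g\neq0$. It contains nonnegative
least squares with full column rank, and it is the inner problem of many
algorithms for nonlinear optimization and matrix factorization. Its minimizer
$x^*$ and multiplier $s^*$ form the unique solution of the Karush--Kuhn--Tucker
system
\begin{equation}\label{kkt}
s=Qx+g,\qquad x^Ts=0,\qquad x\ge0,\quad s\ge0 .
\end{equation}
An active set method guesses an inactive set $I\subseteq\{1,\dots,n\}$, with
complement $A$, and computes
\begin{equation}\label{kktas}
x_I=-Q_{I,I}^{-1}g_I,\qquad x_A=0,\qquad s_I=0,\qquad s_A=Q_{A,I}x_I+g_A .
\end{equation}
It then moves some indexes with the wrong sign between $I$ and $A$.

Fletcher's method \cite{F} moves one index at a time. The method of Kunisch and
Rendl \cite{KR}, which is a semi-smooth Newton method \cite{HIK}, moves all
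infeasible indexes at once. It is usually fast but may cycle. Cycles can be
excluded by a least-index fallback \cite{JP}, by auxiliary subproblems
\cite{CHR}, or by enforcing feasibility and descent \cite{HR}. Gu and Gao
\cite{GG} proposed a simpler remedy, the Random Active Set method (RAS), in which
each infeasible index is moved with a probability in $[\sigma,1-\sigma]$. Their
main theorem says that RAS stops with probability one. The proof waits until RAS
imitates a whole run of Fletcher's method. It bounds the expected number of
iterations by $\bar K\sigma^{-n\bar K}$, where $\bar K$ is the largest length of
such a run. Their experiments look very different. In their hardest tests $Q$ is
dense with random eigenvectors, and the iteration count hardly changes between
$n=500$ and $n=4000$. They leave open a finer analysis and a theory for the
choice of the probabilities.

Good iteration bounds for other exchange rules are known under sign or row-sum
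conditions. Foniok, Fukuda, G\"artner and L\"uthi \cite{FFGL} showed that every
single-exchange rule takes at most $2n$ steps for a nonsingular M-matrix.
Recently, Chen and Xia \cite{CX} proved an $O(n)$ bound for the rule that
exchanges the most negative variable, assuming that
$\|(\Id+Q)^{-1}(\Id-Q)\|_\infty\le r$ for a fixed $r<1$. Papadopoulos and
Hinterm\"uller \cite{PH} explained why the iteration count of the full exchange
grows with the dimension on obstacle problems. We know of no published
polynomial bound for RAS on the dense problems of \cite{GG}.

In this paper we prove a logarithmic bound. We add nothing to the algorithm and
only choose its probabilities. An infeasible index leaves $I$ with probability at
least $1/2$, and enters $I$ with a probability in $[\sigma,q]$, where $q^2/\sigma$
is below a constant. For example, one may use the two numbers $1/2$ and $\sigma$
with $\sigma$ small. Let $Q$ have uniformly random eigenvectors and any spectrum
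with condition number at most $\kappa$. Let the entries of $g$ be independent with
bounded densities on $[-1,1]$, which may depend on $Q$. The constant above then
depends only on $\kappa$. Except for data of probability $\zeta+2e^{-n}$, the
number $T$ of iterations satisfies
\[
\E(T)\le\frac4\sigma\ln\frac n\zeta+C
\]
from every initial set, with $C$ independent of $n$ and $\zeta$
(Theorem~\ref{thm:random}). For $q=\sigma$ the leading term is optimal up to an
absolute factor. The bound comes from Theorem~\ref{thm:main}, which concerns a
deterministic class of matrices that we call incoherent. That theorem also gives
an $O(n)$ bound for every $g$ when $Q$ is, for example, diagonal plus positive
semidefinite of fixed rank with bounded condition number.

Several ingredients come from earlier work. Our merit function is a variant of
the one in \cite{KR}. We measure the error by the entries of the solution on the
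wrongly guessed indexes, as \cite{CX} does in the maximum norm. Adding a small
random sample of violated constraints goes back to Clarkson \cite{C}, whose
subproblems are solved exactly. Incoherence is modelled on the restricted isometry
property \cite{CT}, and the model for $g$ is the smoothed model of \cite{BV}. The
main difficulty is that RAS never tests for descent, so its error can grow. We
show that it can nevertheless reduce the error by any fixed factor in bounded
time, with a probability independent of $n$. We then show that this fact is needed
at only a bounded number of scales.

Section~\ref{sec:2} recalls RAS and estimates the effect of one exchange.
Section~\ref{sec:3} gives the probability setting and the iteration bound for
incoherent matrices. Section~\ref{sec:4} applies it to low-rank and dense problems
and gives two lower bounds. Section~\ref{sec:5} concludes.

\section{Random active set method}\label{sec:2}
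We use the generic method of \cite{GG} in exact arithmetic, with zero tolerance.

\begin{algorithm}[generic RAS \cite{GG}]\label{ras}\leavevmode
\begin{description}
\item[Step 0:] Choose $\sigma\in(0,1/2]$ and an initial set $I$.
\item[Step 1:] Compute \eqref{kktas}. Put $Im=\{i\in I\mid x_i\le0\}$,
$Am=\{j\in A\mid s_j<0\}$ and $V=Im\cup Am$.
\item[Step 2:] Stop if $V=\emptyset$. Otherwise choose
$p_i\in[\sigma,1-\sigma]$ for $i\in V$, and form $S\subseteq V$ by including each
$i$ independently with probability $p_i$.
\item[Step 3:] Replace $I$ by the symmetric difference $I\sd S$ and return to
Step 1.
\end{description}
\end{algorithm}

The $p_i$ may depend on the data and on the whole history. By a \emph{step} we
mean one exchange $I\to I\sd S$, even if $S$ is empty. Multiplying $Q$ by a
positive number changes no sign in \eqref{kktas}. We therefore assume throughout
that the eigenvalues of $Q$ lie in $[1/K,K]$. For condition number $\kappa$ one
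can take $K=\sqrt\kappa$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for
the Frobenius norm. Subvectors are extended by zeros when necessary. Let
$x(I),s(I)$ be given by \eqref{kktas}, and put
\[
u(I)=x(I)+s(I),\qquad I^*=\{i\mid x_i^*>0\},\qquad u^*=u(I^*)=x^*+s^*\ge0 .
\]
Thus $u_i(I)\le0$ for $i\in V$, and $u_i(I)\ge0$ otherwise. The set of wrong
indexes and the error are
\[
W=I\sd I^*,\qquad \rho=\rho(I)=\|u_W^*\| .
\]
With $P_I$ the coordinate projection onto $I$, define
\[
B_I=P_I+P_AQ,\qquad N_I=P_IQ+P_A,\qquad M(I)=B_IN_I^{-1}.
\]
Here $N_I$ is invertible because $Q_{I,I}$ is. The matrix $M(I)$ is the principal
pivot transform of $Q$. The first lemma shows that it describes all exchanges
from $I$.

\begin{lemma}\label{lem:pivot}
Let $M=M(I)$ and $u=u(I)$, and let $S$ be any index set.
\begin{enumerate}
\item[(i)] For every $v$, $\max\{\|v\|,\|Mv\|\}^2\le Kv^TMv$. In particular,
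$\|M\|\le K$ and $M_{ii}\in[1/K,K]$. If $v$ is supported on $S$, then
$\max\{\|v\|,\|Mv\|\}\le K\|(Mv)_S\|$.
\item[(ii)] Let $u'=u(I\sd S)$, $d=x(I\sd S)-x(I)$ and $v=u'_S$. Then
$(Mv)_S=-u_S$ and $(Mv)_{S^c}=(u'-u)_{S^c}$. Moreover,
\[
\max\{\|u'_S\|,\|Mv\|\}\le K\|u_S\|,\qquad
\|u_S\|^2/K\le d^TQd=-u_S^Tu'_S\le K\|u_S\|^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $v=N_Id\ne0$, so that $Mv=B_Id$ and $v^TMv=d^TQd$. Let $\alpha\ge\beta$ be the
two numbers $\|v\|$ and $\|Mv\|$. Since $\Id+Q^2\preceq(K+1/K)Q$,
\[
\alpha^2+\beta^2=\|d\|^2+\|Qd\|^2\le(K+1/K)v^TMv\le(K+1/K)\alpha\beta .
\]
Hence $\beta\ge\alpha/K$, and then the first inequality gives
$\alpha^2\le Kv^TMv$. If $v$ is supported on $S$, then
$v^TMv\le\alpha\|(Mv)_S\|$. This proves (i). In (ii), \eqref{kktas} gives
$N_Id=u'_S$ and $B_Id=u'_{S^c}-u$. The estimates follow from (i).
\end{proof}

\begin{lemma}\label{lem:error}
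For every $I$, with $u=u(I)$,
\begin{gather}
\|u^*_{V\cup W}\|\le K\rho,\qquad \|u_V\|^2\le2K^2\rho^2,\label{e1}\\
\rho^2/K\le\sum_{i\in V\cap W}|u_i|u_i^*,\label{e2}\\
\frac{\rho^2}{4K}-K\|u_{Im\cap W}\|^2\le f(x(I))-f(x^*)\le2K\rho^2.\label{e3}
\end{gather}
In particular, one step of Algorithm~\ref{ras} multiplies $\rho$ by at most $K$.
Also, $\rho=0$ if and only if $x(I)=x^*$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:pivot}(ii) at $I^*$ with $S=W$. Put $r=M(I^*)u_W$ and
$d=x(I)-x^*$. Then $\|u_W\|,\|r\|\le K\rho$ and
$\rho^2/K\le d^TQd=-u_W^Tu_W^*\le K\rho^2$. This gives \eqref{e2} and the last
assertion. We have $|r_i|=u_i^*$ on $W$ and $|r_i|=u_i^*+|u_i|$ on
$V\setminus W$, which gives \eqref{e1}. Next,
\[
f(x(I))-f(x^*)=\sum_{i\in I\cap W}u_i^*u_i+\tfrac12d^TQd .
\]
The sum lies between $-\rho\|u_{Im\cap W}\|$ and $K\rho^2$. Since
$\rho y\le\rho^2/(4K)+Ky^2$ for all $y$, \eqref{e3} follows. Finally, the wrong
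indexes after a step lie in $V\cup W$.
\end{proof}

We now ask that every pivot transform be nearly diagonal on small index sets,
apart from a part of bounded Frobenius norm. That part need not be small.

\begin{definition}\label{def}
Let $F\ge1$. The matrix $Q$ is \emph{$(K,F)$-incoherent} if for every $I$ there is
a decomposition $M(I)=\Gamma+E+R$ such that $\Gamma$ is diagonal with diagonal
entries in $[1/K,K]$, $\|E\|_F\le F$, and
\begin{equation}\label{rip}
\|R_{Y,Y}\|\le F(|Y|/n)^{1/4}\qquad\text{for all index sets }Y.
\end{equation}
It is \emph{strongly} incoherent if one can always take $R=0$.
\end{definition}

We fix one decomposition for each set, with $R=0$ in the strong case. Given a
\emph{reference set} $I^0$, let $w_j$ be the norm of column $j$ of its matrix $E$,
and put $\mu(S)=\sum_{j\in S}w_j^2\le F^2$. The next lemma treats exchanges near
$I^0$ with small $\mu(S)$. On any small index set, such an exchange does little
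more than reverse the signs on $S$.

\begin{lemma}\label{lem:isolate}
Let $\Gamma,E,R,\mu$ belong to $I^0$. Let $S\cup(I\sd I^0)\subseteq Y$ and
$\varepsilon\ge\|R_{Y,Y}\|+\mu(S)^{1/2}$. Put $u=u(I)$ and $u'=u(I\sd S)$. Then
\[
\|(u'-z)_Y\|\le2K^2\varepsilon\|u_S\|,
\]
where $z_i=u_i$ for $i\notin S$, and $z_i=-\beta_iu_i$ with some
$\beta_i\ge1/K$ for $i\in S$.
\end{lemma}
\begin{proof}
Put $I'=I\sd S$, $Z=I'\sd I^0\subseteq Y$ and $d=x(I')-x(I)$. Then
\[
N_{I'}d=-u_S,\qquad B_{I'}d=u'-u_{S^c}.
\]
For $i\in S\setminus Z$ set $v_i=-u_i$ and $\beta_i=\Gamma_{ii}$. For
$i\in S\cap Z$ set $v_i=-u_i/\Gamma_{ii}$ and $\beta_i=1/\Gamma_{ii}$. Set $v=0$
outside $S$, and let $d^0=N_{I^0}^{-1}v$ and $r=(E+R)v$. Then
$B_{I^0}d^0=\Gamma v+r$ and $\|r_Y\|\le\varepsilon K\|u_S\|$. The pair
$(N_{I'},B_{I'})$ arises from $(N_{I^0},B_{I^0})$ by swapping the rows in $Z$
between the two matrices. Therefore
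\[
N_{I'}d^0=-u_S+r_Z,\qquad B_{I'}d^0=z_S+r_{Z^c}.
\]
Subtracting gives $u'-z=r_{Z^c}-M(I')r_Z$. On $Y$ this vector has norm at most
$(1+K)\|r_Y\|$.
\end{proof}

\section{Probability setting}\label{sec:3}
In this section $Q$ is $(K,F)$-incoherent. Let $c_0=c_0(K,F)\in(0,1/4]$ be the
constant chosen in Lemma~\ref{lem:halve} below. We take $0<\sigma\le q$ and
require at every step that
\begin{equation}\label{setting}
\tfrac12\le p_i\le1-\sigma\quad(i\in Im),\qquad
\sigma\le p_j\le q\quad(j\in Am),\qquad q^2\le c_0\sigma .
\end{equation}
These conditions imply $q\le c_0$, and any $q=\sigma\le c_0$ is allowed. They
cover the six-parameter version of RAS in \cite{GG} when its first three
parameters lie in $[1/2,1-\sigma]$ and its last three lie in $[\sigma,q]$.
Conditioned on any past, the rest of a run again satisfies \eqref{setting}, so
the lemmas below may be applied at stopping times. A subscript $t$ refers to the
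set $I_t$ reached after $t$ steps.

The analysis has two parts. Lemmas~\ref{lem:regular}--\ref{lem:descent} show that
from any set the error falls by a prescribed factor in bounded time, with a
probability independent of $n$. Lemma~\ref{lem:levels} shows that the squared
error contracts in expectation outside a bounded number of scales.
Theorem~\ref{thm:main} combines the two.

Fix a threshold $h>0$ and put
\[
H=\{i\mid u_i^*>h\},\qquad U=Im\setminus H,\qquad y=\|u_U\| .
\]
We call $I$ \emph{ordinary} if $V\cap W\cap H=\emptyset$ and
$h\le\sqrt\sigma\rho/(96K^4)$. For a step from an ordinary set, let $D=S\cap Im$
be the indexes that leave, let $J=S\cap Am$ be those that enter, and put
$a=\|u_J\|$. The step is \emph{regular}, for a given reference set, if
\begin{enumerate}
\item[(R1)] $S\cap H=\emptyset$;
\item[(R2)] $|D|\ge|U|/2$ and $\|u_{U\setminus D}\|^2\le y^2/2$;
\item[(R3)] $|J|\le8qn$, $\mu(J)\le8qF^2$ and $a^2\le16qK^2\rho^2$;
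\item[(R4)] $y^2+a^2\ge\sigma\rho^2/(32K^2)$.
\end{enumerate}
These notions belong to the analysis only. The algorithm does not use them.

\begin{lemma}\label{lem:regular}
For any reference set fixed before the step, a step from an ordinary set is
regular with probability at least $\sigma^{|V\cap H|}/8$.
\end{lemma}
\begin{proof}
The choices on $V\cap H$, $U$ and $Am\setminus H$ are independent. Condition (R1)
has probability at least $\sigma^{|V\cap H|}$, and we condition on it.

Both events in (R2) are increasing in $D$. If all $p_i=1/2$, each has probability
at least $1/2$, since $D$ and $U\setminus D$ have the same law. This remains true
for larger $p_i$. Increasing events of independent coins are positively
correlated \cite{H}, so (R2) has probability at least $1/4$.

By Markov's inequality and \eqref{e1}, each condition in (R3) fails with
probability at most $1/8$. For (R4), put $b=\sqrt\sigma/(24K)$ and
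$G=\{j\in Am\setminus H\mid |u_j|\le b\rho\}$. The indexes of
$Am\setminus(H\cup G)$ contribute at most $h\|u_V\|^2/(b\rho)\le\rho^2/(2K)$ to the
sum in \eqref{e2}. No index of $H$ occurs in that sum. Hence
$y+\|u_G\|\ge\rho/(2K)$. If $y\ge\rho/(4K)$, then (R4) holds. Otherwise
$\|u_{G\cap J}\|^2$ has mean $m\ge\sigma\rho^2/(16K^2)$ and variance at most
$b^2\rho^2m$. By Chebyshev's inequality it is below $m/2$ with probability at most
$4b^2\rho^2/m\le1/9$. Thus (R3) and (R4) hold together with probability at least
$1/2$.
\end{proof}

We next specify the reference sets. Put
\[
\varepsilon=\frac1{30K^3},\qquad \delta=\Big(\frac{\varepsilon}{2F}\Big)^4 .
\]
Cut a sequence of steps $t=0,1,\dots$ into consecutive \emph{windows}. A window
is closed by the first step at which the sum of $|S_t|$ over the window exceeds
$\delta n/2$. The reference set of a step is the inactive set at the start of its
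window, which is known before the step. Call step $t$ \emph{critical} if it closes
its window, or $|U_{t+1}|>\delta n/2$, or $\mu(D_t)>\varepsilon^2/8$. Critical
steps are rare, because an index must enter $I$ again before it can leave a second
time.

\begin{lemma}\label{lem:count}
There is $L=L(K,F)$ such that, in a sequence of regular steps, any $m$ consecutive
steps include at most $L(1+qm)$ critical ones.
\end{lemma}
\begin{proof}
Over these steps $\sum|J_t|\le8qnm$ and $\sum|D_t|\le n+\sum|J_t|$. Hence
$\sum|S_t|\le16n(1+qm)$. The number $k$ of windows that the steps meet is
therefore at most $2+32(1+qm)/\delta$.

By (R2), a step with $|U_{t+1}|>\delta n/2$ is either the last of the $m$ steps
or is followed by one with $|D_{t+1}|>\delta n/4$. There are at most
$1+64(1+qm)/\delta$ such steps.

Within one window $\mu$ is fixed, and in any interval of steps each index leaves
at most once more than it enters. Thus
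\[
\sum\mu(D_t)\le kF^2+\sum\mu(J_t)\le(k+8qm)F^2 .
\]
At most $8(k+8qm)F^2/\varepsilon^2$ steps have $\mu(D_t)>\varepsilon^2/8$. Adding
the three counts proves the lemma.
\end{proof}

\begin{lemma}\label{lem:halve}
There are $c_0=c_0(K,F)\in(0,1/4]$ and $\ell=\ell(K,F,\sigma)$ with the following
property. If $q^2\le c_0\sigma$, the sets $I_0,\dots,I_\ell$ are ordinary, and the
steps between them are regular, then $\rho_\ell\le\rho_0/2$.
\end{lemma}
\begin{proof}
In this proof $C$ and $C_1$ depend only on $K$ and $F$. Let $\chi_t=1$ if step $t$
is critical and $\chi_t=0$ otherwise. Define
\[
\Phi_t=f(x(I_t))-f(x^*)+8Ky_t^2,\qquad \bar\Phi=\max_{0\le t\le\ell}\Phi_t .
\]
For an ordinary set $Im\cap W\subseteq U$. So \eqref{e1} and \eqref{e3} give
\begin{equation}\label{equiv}
\rho_t^2/(4K)\le\Phi_t\le18K^3\rho_t^2 .
\end{equation}

\emph{Change of $y$.} We have $\|u_{S_t}\|^2\le y_t^2+a_t^2$. An index of
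$U_{t+1}$ lies in $J_t$, or lies in $U_t\setminus D_t$, or was not exchanged and
had $u_i>0$ before the step. Lemma~\ref{lem:pivot}(ii) therefore gives
$y_{t+1}\le y_t+2K\|u_{S_t}\|$, and so
\begin{equation}\label{ycrit}
y_{t+1}^2\le9K^2(y_t^2+a_t^2).
\end{equation}
Suppose that $\chi_t=0$. Let $Y$ consist of $U_{t+1}$ and all indexes exchanged in
the current window up to and including step $t$. Then $|Y|\le\delta n$, so
$\|R_{Y,Y}\|\le\varepsilon/2$. We require $c_0\le\varepsilon^2/(64F^2)$, so that
$\mu(S_t)\le\varepsilon^2/4$ by (R3). Lemma~\ref{lem:isolate} applies. On
$U_{t+1}$ its vector $z$ can be negative only at indexes of $U_t\setminus D_t$,
where $z_i=u_i$. By (R2),
$y_{t+1}\le y_t/\sqrt2+2K^2\varepsilon\|u_{S_t}\|$. Using
$(\alpha+\beta)^2\le\frac32\alpha^2+3\beta^2$, we get
\begin{equation}\label{ygood}
y_{t+1}^2\le\frac34y_t^2+\frac{y_t^2+a_t^2}{75K^2}\qquad\text{if }\chi_t=0 .
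\end{equation}
Together, \eqref{ycrit} and \eqref{ygood} give
\[
y_{t+1}^2\le\tfrac45(12K^2)^{\chi_t}y_t^2+9K^2a_t^2 .
\]
We also require $(12K^2)^{Lc_0}\le9/8$. By Lemma~\ref{lem:count}, the product of
$m$ consecutive factors $\frac45(12K^2)^{\chi_t}$ is then at most
$(12K^2)^L0.9^m$. Moreover $y_0^2\le C\Phi_0$ and $a_t^2\le Cq\bar\Phi$, by
\eqref{e1}, (R3) and \eqref{equiv}. Hence
\begin{equation}\label{ybound}
y_t^2+a_t^2\le C\big(0.9^t\Phi_0+q\bar\Phi\big)\qquad(0\le t<\ell).
\end{equation}

\emph{Change of $f$.} Perform step $t$ in two stages, first removing $D_t$ and
then adding $J_t$. The point $x(I)$ minimizes $f$ on the coordinate subspace of
$I$. So each stage changes $f$ by $\pm\frac12d^TQd$, where $d$ is the change of
$x$. By Lemma~\ref{lem:pivot}(ii), the first stage raises $f$ by at most
$Ky_t^2/2$ and changes $u_{J_t}$ by at most $Ky_t$ in norm. The new value of
$\|u_{J_t}\|^2$ is thus at least $a_t^2/2-K^2y_t^2$. The second stage lowers $f$
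by at least $1/(2K)$ times this value. Therefore
\begin{equation}\label{fchange}
f(x(I_{t+1}))-f(x(I_t))\le Ky_t^2-a_t^2/(4K).
\end{equation}

\emph{Change of $\Phi$.} From \eqref{ycrit}, \eqref{ygood} and \eqref{fchange},
\[
\Phi_{t+1}\le\Phi_t-\frac{y_t^2+a_t^2}{8K}+72K^3\chi_t(y_t^2+a_t^2).
\]
Put $\lambda=\sigma/(4608K^6)$. By (R4), \eqref{equiv} and \eqref{ybound},
\[
\Phi_{t+1}\le(1-\lambda)\Phi_t+C\chi_t\big(0.9^t\Phi_0+q\bar\Phi\big).
\]
Since $\lambda\le0.05$, we have
$\sum_{r<t}(1-\lambda)^{t-1-r}0.9^r\le20(1-\lambda)^t$. Next, cut the steps before
$t$, going backwards, into groups of $\lceil1/\sigma\rceil$ steps, the last group
being possibly shorter. Each group has at most $3Lq/\sigma$ critical steps. Hence
\[
\sum_{r<t}(1-\lambda)^{t-1-r}\chi_r\le\frac{3Lq}\sigma\sum_{j\ge0}
e^{-j\lambda/\sigma}\le\frac{Cq}\sigma .
\]
As $q^2/\sigma\le c_0$, there is $C_1$ such that
\[
\Phi_t\le C_1(1-\lambda)^t\Phi_0+C_1c_0\bar\Phi\qquad(0\le t\le\ell).
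\]
If $C_1c_0\le1/2$, this gives $\bar\Phi\le2C_1\Phi_0$. By \eqref{equiv},
\[
\rho_\ell^2\le72K^4\big(C_1(1-\lambda)^\ell+2C_1^2c_0\big)\rho_0^2 .
\]
Choose $c_0$ small and $\ell$ large so that the factor is at most $1/4$.
\end{proof}

It remains to deal with the indexes in $H$. Only boundedly many of them are
infeasible at any one time, so their coins can be prescribed at a bounded cost.

\begin{lemma}\label{lem:descent}
For every $\alpha\in(0,1)$ there are an integer $T_\alpha\ge1$ and $\pi_\alpha>0$,
depending only on $K,F,\sigma,\alpha$, such that under \eqref{setting}, for every
$g$ and $I_0$,
\[
\P(\rho_t\le\alpha\rho_0\text{ for some }t\le T_\alpha)\ge\pi_\alpha .
\]
\end{lemma}
\begin{proof}
Assume $\rho_0>0$ and take $h=\sqrt\sigma\alpha\rho_0/(96K^4)$. The number
$m=\rho_0^2/h^2$ depends only on $K,\sigma,\alpha$. As long as
$\rho_t>\alpha\rho_0$, we ask for the following outcomes.
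\begin{itemize}
\item If $V\cap W\cap H\ne\emptyset$, we ask that $S\cap H=V\cap W\cap H$. We call
this step a correction.
\item Otherwise $I_t$ is ordinary, and we ask for a regular step. The windows are
started afresh after each correction and after each block of $\ell$ regular steps.
\end{itemize}
Along these outcomes $W\cap H$ never grows, and it shrinks at every correction.
Initially $|W\cap H|\le m$, so there are at most $m$ corrections.

By Lemma~\ref{lem:error}, $\rho_t\le K^t\rho_0$. Suppose that a maximal run of
regular steps starts at time $t$ and has more than $j\ell$ steps.
Lemma~\ref{lem:halve} gives $\alpha\rho_0<\rho_{t+j\ell}\le2^{-j}K^t\rho_0$. So
the run has at most $\ell(1+\log_2(K^t/\alpha))$ steps. There are at most $m+1$
runs. By induction on the runs, $\rho\le\alpha\rho_0$ is reached within a number
$T_\alpha$ of steps that depends only on $K,F,\sigma,\alpha$.

During these steps \eqref{e1} gives
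$|V\cap H|\le K^2\rho_t^2/h^2\le mK^{2T_\alpha}$. Each requested outcome has
conditional probability at least $\sigma^{|V\cap H|}/8$. This is immediate for a
correction and is Lemma~\ref{lem:regular} for a regular step. We may take
$\pi_\alpha=(\sigma^{mK^{2T_\alpha}}/8)^{T_\alpha}$.
\end{proof}

We turn to the second part. Say that $I$ is at \emph{level} $k\in\mathbb Z$ if
$2^k\le\rho(I)<2^{k+1}$. Put $\eta=\sqrt\sigma/(35K^4F)$. For $\theta\in(0,1]$ we
consider the condition that few entries of $u^*$ are far below the average:
\begin{equation}\label{spread}
\big|\{i\mid u_i^*<\theta\|u^*\|/\sqrt n\}\big|\le\eta^4n .
\end{equation}

\begin{lemma}\label{lem:levels}
Suppose that $Q$ is strongly incoherent or that \eqref{spread} holds. There is a
set of \emph{bad} levels such that a step from any other level satisfies
\begin{equation}\label{contract}
\E(\rho_{t+1}^2\mid\text{the past})\le(1-\tfrac56\sigma)\rho_t^2 .
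\end{equation}
The number of bad levels is bounded in terms of $K,F,\sigma$ and, in the second
case, $\theta$.
\end{lemma}
\begin{proof}
Take $I^*$ as the reference set, and let
\[
X_k=\{i\mid \eta2^kw_i<u_i^*<2^{k+1}w_i/\eta\}.
\]
Declare $k$ bad if $\mu(X_k)>\eta^2$. Each index lies in at most
$\log_2(4/\eta^2)$ of the sets $X_k$. So there are at most
$F^2\eta^{-2}\log_2(4/\eta^2)$ such levels. In the second case, also declare bad
the levels that meet $[\eta^2\theta\|u^*\|/K,\|u^*\|]$. There are at most
$2+\log_2(K/(\eta^2\theta))$ of these.

Let $I$ be at a level $k$ that is not bad, and put $Y=V\cup W$. In the first case
$R=0$. In the second case $\rho\le\eta^2\theta\|u^*\|/K$, so \eqref{e1} and
\eqref{spread} give $|Y|\le2\eta^4n$. In both cases
$\|R_{Y,Y}\|\le2^{1/4}F\eta$. Split $W$ into
\[
W_1=\{i\in W\mid u_i^*\le\eta2^kw_i\},\qquad W_2=W\setminus W_1 .
\]
Then $\|u^*_{W_1}\|\le F\eta\rho$. An index of $W_2$ lies in $X_k$ or has
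$w_i\le\eta u_i^*/2^{k+1}$. Hence $\mu(W_2)\le2\eta^2$.

Pass from $I^*$ to $I$ by exchanging first $W_2$ and then $W_1$. Put
$\tilde u=u(I^*\sd W_2)$ and $u=u(I)$. Lemma~\ref{lem:isolate}, with $3F\eta$ in
place of $\varepsilon$, gives
\[
\|(\tilde u-z)_Y\|\le6K^2F\eta\rho,
\]
where $z_i=u_i^*$ outside $W_2$ and $z_i\le-u_i^*/K$ on $W_2$. In particular
$\|\tilde u_{W_1}\|\le7K^2F\eta\rho$. Lemma~\ref{lem:pivot}(ii) for the second
exchange then gives
\[
\|(u-z)_{Y\setminus W_1}\|\le13K^3F\eta\rho .
\]
We have $u_i\le0$ on $V\setminus W$ and $u_i\ge0$ on $W_2\setminus V$. On both sets
it follows that $u_i^*\le K|u_i-z_i|$. Adding the contribution of $W_1$,
\[
\|u^*_{V\sd W}\|^2\le(14K^4F\eta\rho)^2\le\sigma\rho^2/6 .
\]
The expected squared error after the step is
\[
\rho^2-\sum_{i\in V\cap W}p_i(u_i^*)^2+\sum_{i\in V\setminus W}p_i(u_i^*)^2
\le(1-\sigma)\rho^2+\|u^*_{V\sd W}\|^2,
\]
which proves \eqref{contract}.
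\end{proof}

Let $T$ be the first $t$ with $x(I_t)=x^*$. If $u^*>0$, then $I_T=I^*$ and the
algorithm stops there. Otherwise the remaining steps only remove indexes with
$x_i=0$, each with probability at least $1/2$ per step. Their expected number is
at most $\sum_{t\ge0}\min\{1,n2^{-t}\}\le3+\log_2n$. Finally, define
\[
u_{\min}=\min\{u_i^*\mid u_i^*>0\},\qquad \gamma=u_{\min}/\|u^*\| .
\]

\begin{theorem}\label{thm:main}
Let $Q$ be $(K,F)$-incoherent. Run Algorithm~\ref{ras} from any initial set, with
any probabilities satisfying \eqref{setting}.
\begin{enumerate}
\item[(a)] For every $g\neq0$, $\E(T)\le C\min\{\gamma^{-C},C^n\}$.
\item[(b)] If $Q$ is strongly incoherent, or if \eqref{spread} holds, then
\begin{equation}\label{bound}
\E(T)\le\min\Big\{\frac8{3\sigma}\ln\frac1\gamma+C,\ Cn\Big\}.
\end{equation}
\end{enumerate}
The constant $C$ depends only on $K,F,\sigma$, and on $\theta$ where
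\eqref{spread} is used.
\end{theorem}
\begin{proof}
We first count the levels that can occur. A positive $\rho$ lies in
$[u_{\min},\|u^*\|]$, so there are at most $2+\log_2(1/\gamma)$. For a second
bound, number the indexes so that $u_1^*\le\dots\le u_n^*$, and let
$r_j^2=\sum_{i\le j}(u_i^*)^2$. If $r_{j-1}<\rho\le r_j$, then $W$ contains an
index $i\ge j$. Hence $\rho\ge u_j^*$ and
$r_j^2=r_{j-1}^2+(u_j^*)^2\le2\rho^2$. So $\rho$ lies in one of the intervals
$[r_j/\sqrt2,r_j]$, and at most $2n$ levels occur.

(a) Let $m$ levels occur. Apply Lemma~\ref{lem:descent} with $\alpha=1/2$ at most
$m$ times. From any set, $\rho=0$ is reached within $mT_{1/2}$ steps with
probability at least $\pi_{1/2}^m$. Thus $\E(T)\le mT_{1/2}\pi_{1/2}^{-m}$, which
gives (a).

(b) We claim that there are numbers $\nu_j=\nu_j(K,F,\sigma)$ with the following
property. If at most $j$ bad levels lie below level $k$, then the expected number
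of steps taken from level $k$ is at most $\nu_j$. The claim is for every initial
set and all probabilities satisfying \eqref{setting}.

We use induction on $j$. Put $m=0$ if $j=0$, and $m=4j\nu_{j-1}$ otherwise. Put
$\alpha=K^{-m}/4$, and suppose that the run is at level $k$. By
Lemma~\ref{lem:descent}, with probability at least $\pi_\alpha$ it reaches
$\rho\le2^{k-1}K^{-m}$ within $T_\alpha$ steps. Restart the clock at that moment,
and let $b_t$ count the steps taken from bad levels before time $t$. By
\eqref{contract} and Lemma~\ref{lem:error}, the sequence $\rho_t^2K^{-2b_t}$ is a
nonnegative supermartingale. For the run to reach $\rho\ge2^k$ again, one of two
events must occur.
\begin{itemize}
\item More than $m$ steps are taken from bad levels below $k$. This is impossible
if $j=0$. Otherwise it has probability at most $1/4$, by the induction hypothesis
and Markov's inequality.
\item The supermartingale reaches $4^kK^{-2m}$, which is at least four times its
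initial value. This has probability at most $1/4$, by the maximal inequality.
\end{itemize}
So after any visit to level $k$, with probability at least $\pi_\alpha/2$ there is
no visit $T_\alpha$ or more steps later. The claim follows with
$\nu_j=2T_\alpha/\pi_\alpha$.

The number of bad levels is bounded by Lemma~\ref{lem:levels}. Hence every level
contributes a bounded expected number of steps, and $\E(T)\le Cn$. Also, the
number $T_b$ of steps taken from bad levels has bounded expectation.

For the other bound put $\Psi_t=\ln(\rho_t^2+u_{\min}^2/9)$. For $t<T$ we have
$\rho_t^2\ge\frac9{10}(\rho_t^2+u_{\min}^2/9)$. At a level that is not bad,
\eqref{contract} and Jensen's inequality show that $\Psi$ decreases in conditional
expectation by at least $\frac9{10}\cdot\frac56\sigma=\frac34\sigma$. At a bad
level it increases by at most $2\ln K$. Always
$\Psi_0-\Psi_t\le\ln(10/\gamma^2)$. Summing over $t<\min\{T,t_0\}$ and letting
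$t_0\to\infty$ gives
\[
\tfrac34\sigma\,\E(T-T_b)\le\ln(10/\gamma^2)+2\ln K\cdot\E(T_b).
\]
This proves \eqref{bound}.
\end{proof}

\section{Problem classes}\label{sec:4}
We now verify the hypotheses of Theorem~\ref{thm:main} for two classes of
problems, and then give lower bounds. Both verifications use the following
estimate, in which a subscript shows the dependence of $M(I)$ on the Hessian.

\begin{lemma}\label{lem:lip}
If the symmetric matrices $Q$ and $Q'$ have eigenvalues in $[1/K,K]$, then
$\|M_{Q'}(I)-M_Q(I)\|_F\le2K^2\|Q'-Q\|_F$ for every $I$.
\end{lemma}
\begin{proof}
With $N_I$ formed from $Q$, the definition of $M$ gives
\[
M_{Q'}(I)-M_Q(I)=\big(P_A-M_{Q'}(I)P_I\big)(Q'-Q)N_I^{-1}.
\]
The first factor has norm at most $2K$. For $v=N_Id$ we have
$\|d\|^2\le Kd^TQd=Kv^TM_Q(I)v\le K^2\|v\|^2$. Hence $\|N_I^{-1}\|\le K$.
\end{proof}

\subsection{Low-rank case}
Every problem \eqref{qp} falls under the next statement for some $K$ and $F_0$.
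The point is that the constants depend on the data only through these two
numbers.

\begin{corollary}\label{cor}
Let $\|Q-\diag(Q)\|_F\le F_0$, and put $F=\max\{1,2K^2F_0\}$. Under
\eqref{setting}, the bound \eqref{bound} holds for every $g\ne0$ and every initial
set, with $C=C(K,F_0,\sigma)$.
\end{corollary}
\begin{proof}
Every pivot transform of $\diag(Q)$ is diagonal, with entries
$Q_{ii}^{\pm1}\in[1/K,K]$. Take it as $\Gamma$. By Lemma~\ref{lem:lip}, $Q$ is
strongly $(K,F)$-incoherent.
\end{proof}

For example, if $Q$ is a nonnegative diagonal matrix plus a positive semidefinite
matrix of rank $r$, one can take $F_0=K\sqrt r$.

\subsection{Dense case}
Let $n\ge3$ and $Q=O\Lambda O^T$, where $\Lambda$ is a fixed positive diagonal
matrix and $O$ is a uniformly random (Haar) orthogonal matrix. The hard case of
\cite{GG} corresponds to a geometric spectrum and to $g$ uniform on
$[-1/2,1/2]^n$.

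Changing the sign of a column of $O$ does not change $Q$, so we may take $O$
uniform on $SO(n)$. We use concentration of measure on this group
\cite[Chapter 5]{M}. There is an absolute constant $c>0$ such that every real
function $\psi$ on $SO(n)$ that is $L_0$-Lipschitz in the Frobenius norm satisfies
\begin{equation}\label{conc}
\P(|\psi-\E\psi|>t)\le2\exp(-cnt^2/L_0^2)\qquad(t>0).
\end{equation}

\begin{lemma}\label{lem:haar}
There is an absolute constant $C_0\geq1$ such that, if the eigenvalues of
$\Lambda$ lie in $[1/K,K]$, then $Q$ is $(K,4C_0K^3)$-incoherent with probability
at least $1-e^{-n}$.
\end{lemma}
\begin{proof}
Choose $C_0\geq1$ with $cC_0^2\ge32$, and put $L_0=4K^3$ and $F=C_0L_0$. Fix $I$.
The map $O\mapsto Q$ is $2K$-Lipschitz, so $O\mapsto M(I)$ is $L_0$-Lipschitz by
Lemma~\ref{lem:lip}. For a diagonal sign matrix $\Sigma$, the matrix
$\Sigma Q\Sigma$ has the same law as $Q$, and its pivot transform is
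$\Sigma M(I)\Sigma$. Hence $\Gamma=\E M(I)$ is diagonal. Its diagonal entries lie
in $[1/K,K]$ by Lemma~\ref{lem:pivot}.

Put $X=M(I)-\Gamma$ and let $|Y|=k\ge1$. The unit sphere of $\R^Y$ has a
$1/4$-net with at most $9^k$ points. The norm $\|X_{Y,Y}\|$ is at most twice the
maximum of $|v^TXv'|$ over pairs of net points. Each $v^TXv'$ is centered and
$L_0$-Lipschitz, so \eqref{conc} gives
\[
\P\big(\|X_{Y,Y}\|>F(k/n)^{1/4}\big)\le2\cdot81^ke^{-8\sqrt{nk}} .
\]
Also $\binom nk81^k\le(81en/k)^k\le e^{6\sqrt{nk}}$. Let $\mathcal R$ be the closed
set of matrices satisfying \eqref{rip}. Then
$\P(X\notin\mathcal R)\le2\sum_{k\ge1}e^{-2k}<1/2$.

We need a much smaller probability to treat all $2^n$ sets $I$, and this is the
purpose of the part $E$. Let $\psi$ be the Frobenius distance from $X$ to
$\mathcal R$. It is $L_0$-Lipschitz and vanishes with probability more than $1/2$.
By \eqref{conc},
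\[
\P(|\psi-\E\psi|>F/2)\le2e^{-8n}<1/2 .
\]
Therefore $\E\psi\le F/2$, and $\P(\psi>F)\le2e^{-8n}$. When $\psi\le F$, the
decomposition in Definition~\ref{def} exists for $I$. The lemma follows since
$2^{n+1}e^{-8n}\le e^{-n}$.
\end{proof}

The next lemma holds for every fixed $Q$ with eigenvalues in $[1/K,K]$.

\begin{lemma}\label{lem:small}
Let the entries of $g$ be independent with densities at most $\varphi$. For every
nonempty index set $Y$ and every $\tau>0$,
\[
\P(u_i^*\le\tau\text{ for all }i\in Y)\le(10K\varphi\tau)^{|Y|}.
\]
\end{lemma}
\begin{proof}
Let $x^0$ minimize $f$ subject to $x\ge0$ and $x_Y=0$. It does not depend on
$g_Y$. Put $s^0=Qx^0+g$ and $d=x^*-x^0$, so that $Qd=s^*-s^0$. For $i\notin Y$,
complementarity gives $d_i(Qd)_i\le0$. Hence
\[
\|Qd\|^2\le Kd^TQd\le K\|x_Y^*\|\,\|Qd\| .
\]
On the event in question, with $k=|Y|$, it follows that
\[
\|g_Y+(Qx^0)_Y\|=\|s_Y^0\|\le\|s_Y^*\|+K\|x_Y^*\|\le2K\tau\sqrt k .
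\]
Given the other entries of $g$, this confines $g_Y$ to a fixed ball. Its volume is
at most $(2\pi e)^{k/2}(2K\tau)^k\le(10K\tau)^k$.
\end{proof}

\begin{theorem}\label{thm:random}
For every $\kappa\ge1$ there is $c_0>0$ with the following property. Let
$Q=O\Lambda O^T$ be as above, with condition number at most $\kappa$. Given $Q$,
let the entries of $g$ be independent, with densities on $[-1,1]$ that are bounded
by $\varphi$ and may depend on $Q$. Let $0<\sigma\le q$ with $q^2\le c_0\sigma$,
and let $\zeta\in(0,1)$.

Then with probability at least $1-\zeta-2e^{-n}$ over $(Q,g)$, the following holds
for every initial set and all probabilities satisfying \eqref{setting}.
Algorithm~\ref{ras} stops at the exact solution after $T$ steps, where
\[
\E(T\mid Q,g)\le\frac4\sigma\ln\frac n\zeta+C(\kappa,\sigma,\varphi).
\]
\end{theorem}
\begin{proof}
Scale $Q$ so that $K=\sqrt\kappa$, and take $F=4C_0K^3$ and $c_0=c_0(K,F)$. By
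Lemma~\ref{lem:haar}, $Q$ is $(K,F)$-incoherent except with probability $e^{-n}$.
Since $u(\emptyset)=g$, Lemma~\ref{lem:pivot}(ii) gives
$\|u^*\|\le3K\|g\|\le3K\sqrt n$.

Define $\tau$ by $(10K\varphi\tau)^{\eta^4}=1/(2e)$. By Lemma~\ref{lem:small}, the
probability that more than $\eta^4n$ entries of $u^*$ are at most $\tau$ does not
exceed $2^n(2e)^{-n}=e^{-n}$. Outside this event, \eqref{spread} holds with
$\theta=\tau/(3K)$.

By the same lemma for single indexes, $\min_iu_i^*>\zeta/(10K\varphi n)$ except
with probability $\zeta$. In that case $u^*>0$, so the algorithm stops at time
$T$, and $1/\gamma\le30K^2\varphi n^{3/2}/\zeta$. Now apply
Theorem~\ref{thm:main}(b).
\end{proof}

\subsection{Lower bounds}
First, the order $\sigma^{-1}\ln n$ cannot be improved when $q=\sigma$. The sign
argument below is familiar from the average-case analysis of the simplex method
\cite{AM}.

\begin{proposition}\label{prop:lower}
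Under \eqref{setting}, if $m=|I^*\setminus I_0|\ge1$, then
$\E(T)\ge(\ln m)/(2q)$. In particular, let $Q=O\Lambda O^T$, let $g$ be uniform on
$[-1/2,1/2]^n$ and independent of $O$, and let $I_0=\emptyset$. Then
$\E(T\mid Q,g)\ge\ln(n/3)/(2q)$ with probability tending to one.
\end{proposition}
\begin{proof}
Generate the coins from independent uniform variables on $[0,1]$, one for each
index and step. Every index of $I^*\setminus I_0$ must enter at some step, and its
variable at that step must be at most $q$. Hence
$\P(T\le t)\le(1-(1-q)^t)^m$. For $t=\lfloor\ln m/|\ln(1-q)|\rfloor$ this is at
most $1/e$. Since $q\le1/4$, we get $\E(T)\ge(1-1/e)(t+1)\ge(\ln m)/(2q)$.

In the random model, replacing $(Q,g)$ by $(\Sigma Q\Sigma,\Sigma g)$ preserves the
law and replaces $u(I)$ by $\Sigma u(I)$. Almost surely no entry of any $u(I)$
vanishes. So $\P(I^*=I)=\P(u(I)>0)=2^{-n}$ for every $I$, and $|I^*|\ge n/3$ with
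probability tending to one.
\end{proof}

Second, the upper bound on the entering probability cannot be removed from
Theorem~\ref{thm:main}. We replicate the variables of the three-dimensional
cycling example in \cite{CHR}.

\begin{proposition}\label{prop:exp}
For $n=3m$ there are problems \eqref{qp} with $K$ and $\|Q-\diag(Q)\|_F$ bounded
independently of $n$, such that the following holds for every sufficiently small
fixed $\sigma$. Start from $I_0=\emptyset$ and use probability $1-\sigma$ on $Im$.
Then $\E(T)=O(\ln n)$ if the probability on $Am$ is $\sigma$, and
$\E(T)\geq e^{\Omega(n)}$ if it is $1-\sigma$.
\end{proposition}
\begin{proof}
Let $\mathbf 1\in\R^m$ be the vector of ones, and put
\[
Q_0=\begin{pmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{pmatrix},\quad
g_0=\begin{pmatrix}-2\\-1\\3\end{pmatrix},\quad
Q=\Id+(Q_0-\Id)\otimes\frac{\mathbf 1\mathbf 1^T}m,\quad g=g_0\otimes\mathbf 1 .
\]
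The matrix $Q_0$ is positive definite. Every eigenvalue of $Q$ is $1$ or an
eigenvalue of $Q_0$, and $\|Q-\diag(Q)\|_F\le\|Q_0-\Id\|_F$. The indexes form three
groups of size $m$. The set $I^*$ is the first group, and
$u^*=\frac12(1,3,1)^T\otimes\mathbf 1$. Thus $\gamma=(11m)^{-1/2}$, and
Corollary~\ref{cor} gives the first assertion.

For any $I$, let $\omega_k$ be the fraction of group $k$ that lies in $I$. By
\eqref{kktas}, $x_i-s_i$ has a common value $\xi_k$ on group $k$, and
\[
\big(\Id+(Q_0-\Id)\diag(\omega)\big)\xi=-g_0 .
\]
At $\omega=(0,0,0)$, $(1,1,0)$ and $(1,0,1)$ the matrix is invertible, and
\[
\xi=(2,1,-3),\qquad\xi=\tfrac1{11}(13,-6,2),\qquad\xi=-\tfrac13(1,2,2),
\]
respectively. The positive entries of each $\xi$ mark the next of these three
points in cyclic order. There is $r\in(0,1/2)$ such that the signs of $\xi$ are
unchanged within maximum-norm distance $r$ of each point.

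Let $\sigma\le r/2$ and let all probabilities be $1-\sigma$. In one step, the
number of infeasible indexes of a group that are not exchanged exceeds $rm$ with
probability at most $e^{-mr^2/2}$, by Hoeffding's inequality. Unless this happens
for some group, $\omega$ moves from one of the three neighborhoods to the next.
None of them contains $(1,0,0)$. Hence $\E(T)\ge e^{mr^2/2}/3$.
\end{proof}

\section{Conclusions}\label{sec:5}
We have turned the almost sure termination of RAS into iteration bounds, using
only the freedom to choose its probabilities. If indexes leave the inactive set
quickly and enter it slowly, RAS solves randomly rotated problems of any fixed
condition number in $O(\log n)$ expected steps, and this order is sharp. With
bounded condition number and bounded off-diagonal Frobenius norm, it needs $O(n)$
expected steps for every linear term. Gu and Gao suggested such an asymmetry from
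a two-dimensional calculation. Proposition~\ref{prop:exp} shows that it can decide
between logarithmic and exponential time.

The results describe the dependence on $n$ and are not numerical predictions. Our
$c_0$ is exponentially small in a power of the condition number, and the constants
$C$ are very large. The tuned parameters of \cite{GG} satisfy our condition on
$Im$. They do not satisfy the condition on $Am$, because two of their three
entering probabilities are close to one. It remains open whether that tuned rule
obeys a logarithmic bound, and whether $1/c_0$ can be made polynomial in the
condition number.

\end{document}
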